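# A Derivative-Free Proof of Latent Confounder Identifiability under Networked Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal effects in a network can be identified from noisy proxies once the latent confounders behind those proxies are recovered. The main theorem of Chen, Cai, Qiao, Yan and Hernández-Lobato provides this recovery, up to a permutation and element-wise transformations, for exponential family priors with a ReLU interaction term. The standard proof for such priors differentiates the change of latent variables twice and applies several rank arguments. We give a short proof based on the fact that an additive map sends rectangles to parallelograms. If a latent coordinate were mixed, this fact would force its sufficient statistics to satisfy Jensen's equation and hence to trace a line segment. The proof covers the kinks of the ReLU network and needs only continuous statistics and measurable injective decoders. We also make explicit the nondegeneracy on which the theorem rests, and derive the consequences for networked effects.

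## I. Introduction

Under networked interference, the treatment of one unit can change the outcomes of its neighbors. Tutoring one student, for example, may also raise the grades of her friends. Main and spillover effects can be identified by adjustment when all confounders are recorded [2], but a confounder such as motivation is usually seen only through proxies.

Chen et al. [1] use the covariates of a unit's neighbors as auxiliary variables to recover such confounders. Their Theorem 1 states that the confounders are identifiable up to a permutation and element-wise transformations. Their other two theorems, which sort the recovered coordinates by role and adjust for them, take this theorem as a hypothesis.

The existing proof for this family of priors [4], [5] is lengthy. It relates the sufficient statistics of two equivalent models by a matrix, proves that the matrix is invertible, and differentiates the relation twice. A rank lemma for first and second derivatives then makes a Jacobian sparse. The differentiation is delicate, since a ReLU network has kinks and a smooth injective decoder need not have a differentiable inverse.

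We replace these steps by comparing values at the four corners of a rectangle. The contributions are as follows:

- We prove the recovery theorem of [1] from two elementary lemmas, with no Jacobian, Hessian or rank lemma.
- For the nondegenerate families used in [4], [5], we remove all differentiability assumptions.
- We show by examples that some nondegeneracy is necessary, and we include the short deductions of the other two theorems of [1].

## II. Related Works

**Identifiability with Auxiliary Variables** was developed by Hyvärinen et al. [3] and Khemakhem et al. [4]. Lu et al. [5] introduced the ReLU term. Their proof (Theorems 4 and 5 in Appendix G.1 of the arXiv version) is our point of comparison, because [1] adopts their model and the appendix of [1] is absent from the version available to us. The condition that one sufficient statistic is invertible is taken in [1] from Zhu et al. [6]. We use this condition, which [4, Theorem 2] and [5] do not impose. *Unlike those two proofs,* ours does not analyze derivatives of the change of variables.

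**Identifiability through Likelihood Ratios** gives an affine relation between sufficient statistics [4]. Xi and Bloem-Reddy [8] showed that this step needs no smooth decoder, and Yi et al. [9] give a general formulation. Our Step 1 is this known argument, written out in full. *Our simplification concerns what follows it,* the passage from the affine relation to individual coordinates.

**Identifiability through Functional Equations** is closest to our method. Sorrenson et al. [7, Appendices B and C] write one sufficient statistic as a function of another and examine the resulting equation family by family, for factorized two-parameter priors. We use the same substitution. Reducing a Pexider-type equation to Jensen's equation is classical [10]. *In contrast to [7],* we treat all families at once and allow the non-factorized ReLU term.

## III. Notations, Assumptions, Estimands

Let $U=(U_1,\dots,U_d)$ be the latent confounders of a unit and $X$ its proxies. The subscript $\mathcal N$ refers to its neighbors. A *box* is a product of open intervals, possibly all of $\mathbb R^d$.

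**Assumption 1 (Generative Model).** We have $X=f(U)+\epsilon$, where $\epsilon$ is independent of $(U,X_{\mathcal N})$. On the latent box $\Omega=\prod_j I_j$,

$$
p(u\mid x_{\mathcal N})=\frac{Q(u)}{C(x_{\mathcal N})}\exp\big[\mathbf T(u)^\top\lambda(x_{\mathcal N})\big],\qquad
\mathbf T(u)=\big(\mathbf T_1(u_1),\dots,\mathbf T_d(u_d),\mathbf T_{\rm MLP}(u)\big)\in\mathbb R^k .
$$

Here $Q>0$ almost everywhere, each $\mathbf T_j$ has dimension at least two, and $\mathbf T_{\rm MLP}$ is a ReLU network.

A *fitted model* is a second model of this form with the same $d$ and the same noise law. Its objects carry hats, and $v$ denotes a point of $\hat\Omega$. The change of latent variables and the recovered confounders are

$$
g=f^{-1}\circ\hat f,\qquad \hat U=\hat f^{-1}(f(U)).
$$

The requirement "dimension at least two" must exclude redundant statistics such as $(u,2u)$. It can be read locally or globally, and we cover both readings.

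**Assumption 2 (Nondegeneracy).** At least one of the following holds.

- (a) No $\mathbf T_j$ maps an open interval into a line.
- (b) No $\mathbf T_j$ maps all of $I_j$ into a line, all $\mathbf T_j$ and $\hat{\mathbf T}_j$ are differentiable, and $g$ is defined and differentiable throughout $\hat\Omega$.

For the causal statements, $T$ is the treatment, $Z$ is the neighborhood exposure, and $Y(t,z)$ is the potential outcome. For a given unit, $Z$ takes finitely many values. The estimands are

$$
\psi(t,z)=\mathbb E[Y(t,z)],\qquad \mu(t,z,x,x_{\mathcal N})=\mathbb E[Y(t,z)\mid X=x,X_{\mathcal N}=x_{\mathcal N}].
$$

The coordinates of $U$ form three groups $U^i,U^n,U^c$, which act on the unit, on its neighbors, and on both, respectively. An *assignment* $R=(O,N)$ lists the coordinates $O$ in $U^i$ or $U^c$, and the coordinates $N$ in $U^c$ or $U^n$. We write $U_R$ for the unit's $O$-coordinates together with its neighbors' $N$-coordinates. The true assignment is $R^*=(O^*,N^*)$.

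## IV. Nondegenerate Statistics Yield Latent Confounder Identifiability

We first state the recovery theorem and then its two consequences, numbered as in [1].

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, together with the following conditions.*

1. *The characteristic function $\varphi_\epsilon$ vanishes only on a null set.*
2. *The decoders $f$ and $\hat f$ are injective and Borel measurable.*
3. *All $\mathbf T_j$ and $\hat{\mathbf T}_j$ are continuous, and each $\mathbf T_j$ has an injective component.*
4. *There are values $x_0,\dots,x_k$ of $X_{\mathcal N}$ for which $L=\big(\lambda(x_e)-\lambda(x_0)\big)_{e=1}^k$ is invertible.*

*If the two models give the same conditional law of $X$ at $x_0,\dots,x_k$, then there are a permutation $\pi$ and univariate functions $h_j$, each injective outside a null set, such that*

$$
g(v)=\big(h_1(v_{\pi(1)}),\dots,h_d(v_{\pi(d)})\big)\quad\text{for almost every }v. \tag{1}
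$$

*In particular, $U_j=h_j(\hat U_{\pi(j)})$ almost surely. If the decoders are continuous, the $h_j$ can be taken to be homeomorphisms $\hat I_{\pi(j)}\to I_j$, and (1) holds everywhere.*

The proof is in Appendix A.

**Discussion on assumptions.** Conditions 1 and 4 are those of [1]. Conditions 2 and 3 are weaker than their counterparts there, which require second derivatives.

Assumption 2 is not written out in [1], but it belongs to the framework that [1] adopts. The proofs in [4], [5] use *strongly exponential* factors, meaning that no nonzero linear combination of the components of $\mathbf T_j$ is constant on a set of positive measure. In dimension at least two this implies (a). In particular, (a) holds for the statistics $(u,u^2)$ implemented in [1].

Alternative (b) shows that ordinary minimality of the factors suffices if the change of variables is differentiable, as those proofs also take it to be. Section VI shows that the statement is false if both alternatives are dropped.

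The next two results are routine consequences, for which we claim no novelty. We express as conditional independences the roles that [1] describes in words and in its causal graph.

**Theorem 2.** *In the setting of Theorem 1, suppose that the roles are exact: $Y\perp\!\!\!\perp(U,U_{\mathcal N})\mid(U_R,T,Z)$ holds if and only if $O\supseteq O^*$ and $N\supseteq N^*$. Suppose that the expected log-likelihoods $\mathbb E\log p(Y\mid\hat U_R,T,Z)$ exist and are finite. Among assignments with the true group sizes, their unique maximizer is $R^*$, relabeled by $\pi$.*

The proof is in Appendix B. Write $\hat U_*$ for the variables selected by this maximizer.

**Theorem 3.** *Suppose in addition that $Y=Y(T,Z)$ and $\Pr(T=t,Z=z\mid U_{R^*})>0$. Suppose that, given $U_{R^*}$, the potential outcome $Y(t,z)$ is independent of $(T,Z)$ and is also independent of $(X,X_{\mathcal N})$. Then*

$$
\mu(t,z,x,x_{\mathcal N})=\mathbb E\Big[\mathbb E[Y\mid\hat U_*,T=t,Z=z]\Bigm|X=x,X_{\mathcal N}=x_{\mathcal N}\Big], \tag{2}
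$$

*and $\psi(t,z)$ is the mean of the same inner expectation. If the proxy noises are independent of one another and of $(U,U_{\mathcal N},T,Z,Y)$, these quantities are determined by the observed law and the noise law.*

The proof is in Appendix C.

## V. Methodology

The proof of Theorem 1 has three steps.

### A. Likelihood Ratios

Injective maps preserve likelihood ratios. It follows that each $\mathbf T_j(g_j(v))$ is a sum of univariate functions of the coordinates of $v$, plus a ReLU network. We never need the matrix in this relation to be invertible.

### B. Rectangles

Consider first $\mathbf T_j(u)=(u,u^2)$. Let $a,b,c,e$ be the values of $g_j$ at the corners of a small axis-parallel rectangle that avoids the kinks, with $a$ opposite $e$. Additivity gives

$$
a+e=b+c,\qquad a^2+e^2=b^2+c^2,
$$

so $(b-a)(c-a)=0$. Thus $g_j$ cannot change along both sides. For general statistics, the same four-corner identity becomes Jensen's equation (Lemma 1).

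The ReLU term cannot introduce dependence on a further coordinate. Along any line it moves in straight segments, and under (a) the curve $\mathbf T_j$ contains none (Lemma 2). This gives a global conclusion directly, so there are no local permutations to match across kinks.

### C. Counting

Each of the $d$ components of $g$ now depends on at most one of the $d$ inputs. Injectivity forces every input to be used, which gives the permutation.

## VI. Examples

We show that Assumption 2 cannot simply be omitted. Take $\Omega=\hat\Omega=\mathbb R^2$, Gaussian noise, $Q(u)=e^{-|u|^4}$, and any $\lambda$ satisfying Condition 4. Suppose that $g$ is a piecewise linear homeomorphism with $\mathbf T\circ g=A\hat{\mathbf T}$ for an invertible matrix $A$. By a change of variables,

$$
\hat f=f\circ g,\qquad \hat\lambda=A^\top\lambda,\qquad \hat Q=(Q\circ g)\,|\det Dg|
$$

define a model with the same observed law, which also satisfies Condition 4.

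### A. Counting Components Is Not Enough

Let $\mathbf T_j(u)=\hat{\mathbf T}_j(u)=(u,2u)$, let the networks be zero, and let $f$ be the identity. Every rotation $g$ is then admissible. This is the Gaussian-type obstruction of [4, Proposition 1].

### B. Minimality and Twice Differentiable Decoders Are Not Enough

Let $\mathbf T_j(u)=\hat{\mathbf T}_j(u)=(u,\min(u,0)^3)$. This curve is $C^2$ and lies in no line. Define

$$
m(v)=\max\{0,\min(v_1,v_2)\},\qquad g(v)=v+m(v)\,(1,2).
$$

The homeomorphism $g$ mixes the coordinates in the positive quadrant and fixes all other points. Take $\hat{\mathbf T}_{\rm MLP}=m$ and $\mathbf T_{\rm MLP}(u)=\max\{0,\min(u_1/2,u_2/3)\}$. Then $\mathbf T_{\rm MLP}\circ g=m$, and $g$ preserves the cubic statistics. Hence $\mathbf T\circ g=A\hat{\mathbf T}$ with $A$ invertible.

It remains to make both decoders $C^2$. Put $\ell(u)=2u_1-u_2$ and $q(u)=u_1u_2(3u_1-2u_2)$, and set

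$$
\Psi(a,y)=\int_0^y q(r,2r-a)^2\,dr,\qquad f(u)=\big(\ell(u),\Psi(\ell(u),u_1)\big).
$$

The polynomial map $f$ is injective because $\Psi$ is strictly increasing in $y$. The map $\hat f(v)=\big(\ell(v),\Psi(\ell(v),v_1+m(v))\big)$ is polynomial on each of the three sectors where $m$ is linear. In its first and second derivatives, every term involving $\nabla m$ has the factor $q(g(v))$, which vanishes on the three boundary rays. The derivatives therefore agree across these rays, so $\hat f$ is $C^2$. Nevertheless, (1) fails.

## VII. Conclusion

The recovery theorem of [1] follows from the invariance of likelihood ratios and Jensen's equation. For strongly exponential factors, no smoothness is needed. The property that separates the latent coordinates is that the curve of each sufficient statistic contains no line segment.

## Appendix A: Proof of Theorem 1

We use three standard facts.

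- An injective Borel map between Borel subsets of Euclidean spaces sends Borel sets to Borel sets (Lusin–Souslin, [11, Section 15.A]).
- A ReLU network is continuous and is locally affine outside finitely many hyperplanes. Its restriction to any line has finitely many affine pieces. Both statements follow by induction on the layers.
- A continuous solution of Jensen's equation $\phi(a)+\phi(b)=2\phi(\frac{a+b}2)$ on an interval is affine, because it agrees with each of its chords at the dyadic points.

Let $J$ be an open interval and let $\phi:J\to\mathbb R^m$ be continuous. We say that a continuous map $F=(W,V):B\to\mathbb R\times\mathbb R^m$ on a box $B$ *follows* $\phi$ if $W\in J$ and $V=\phi(W)$ almost everywhere. By continuity, $W(B)\subseteq\overline J$, and $V=\phi(W)$ at every point of the dense open set $W^{-1}(J)$.

**Lemma 1.** *Suppose that $F(\xi,\eta)=G(\xi)+H(\eta)$ follows $\phi$ on a product of boxes $B=B_1\times B_2$, and that neither $G$ nor $H$ is constant. Then the interior of $W(B)$ is a nonempty interval on which $\phi$ is affine.*

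*Proof.* Write $W=a(\xi)+b(\eta)$. If $a$ were constant, we could choose $\eta$ with $W(\cdot,\eta)\in J$. Then $F(\cdot,\eta)$, and hence $G$, would be constant. So $a$, and likewise $b$, has a nondegenerate interval as its range.

Any interior point $c$ of $W(B)$ lies in $J$ and equals $\alpha+\beta$ with $\alpha,\beta$ interior to these two ranges. For small $p,q$, choose points with

$$
a(\xi)=\alpha+p,\quad a(\xi')=\alpha+q,\quad b(\eta)=\beta+p,\quad b(\eta')=\beta+q.
$$

The identity $F(\xi,\eta)+F(\xi',\eta')=F(\xi,\eta')+F(\xi',\eta)$ gives

$$
\phi(c+2p)+\phi(c+2q)=2\phi(c+p+q).
$$

Thus $\phi$ is affine near every such $c$, and therefore on the whole interior. ∎

**Lemma 2.** *Suppose that $F(v)=\sum_sS_s(v_s)+P(v)$ follows $\phi$ on a box, where the $S_s$ are continuous and $P$ is a ReLU network. If $\phi$ is affine on no open interval, then $W$ depends on at most one coordinate.*

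*Proof.* Let $K_s$ be the set of points having no neighborhood on which $S_s$ is affine.

Suppose that $K_s$ is finite. Along any line in direction $s$, the map $F$ then has finitely many affine pieces. If $W$ varied on one piece, $\phi$ would be affine on the interval of values taken in its interior. So $W$ is constant on each piece, and by continuity it does not depend on $v_s$.

It remains to show that two of these sets, $K_s$ and $K_r$, cannot both be infinite. A nonzero polynomial cannot vanish on a product of infinite sets, so finitely many hyperplanes cannot cover such a product. We could therefore choose $v^*$ with $v_s^*\in K_s$ and $v_r^*\in K_r$ such that $P$ is affine on a box around $v^*$. On that box, $F=G(v_s)+H(v_{-s})$, where $v_{-s}$ denotes the other coordinates. Neither $G$ nor $H$ is affine, so neither is constant. Lemma 1 makes $\phi$ affine on an open interval, a contradiction. ∎

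**Step 1: Likelihood ratios.** Let $\nu_e$ and $\hat\nu_e$ be the two priors at $X_{\mathcal N}=x_e$. The characteristic functions of the image laws $f_*\nu_e$ and $\hat f_*\hat\nu_e$ agree wherever $\varphi_\epsilon\ne0$. By Condition 1 and continuity they agree everywhere, so the image laws are equal. Hence $g$ is an injective Borel map, defined on a subset of $\hat\Omega$ of full measure, and $g_*\hat\nu_e=\nu_e$.

Put $\rho_e=d\nu_e/d\nu_0$. For every Borel set $E$ in the domain of $g$,

$$
\hat\nu_e(E)=\nu_e(g(E))=\int_{g(E)}\rho_e\,d\nu_0=\int_E\rho_e\circ g\,d\hat\nu_0 .
$$

Thus $\rho_e\circ g=d\hat\nu_e/d\hat\nu_0$ almost everywhere. Taking logarithms for $e=1,\dots,k$ gives $L^\top\mathbf T(g(v))=\hat L^\top\hat{\mathbf T}(v)+c$ for a constant vector $c$. Multiply by $(L^\top)^{-1}$ and keep the rows of $\mathbf T_j$. The result is

$$
\mathbf T_j(g_j(v))=F_j(v):=\sum_sS_{js}(v_s)+P_j(v)\quad\text{almost everywhere}, \tag{3}
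$$

where $S_{js}$ is a linear image of $\hat{\mathbf T}_s$ and $P_j$ is a ReLU network.

**Step 2: Each component uses at most one coordinate.** Let $\tau_j$ be the injective component of $\mathbf T_j$, listed first. It is a homeomorphism of $I_j$ onto an open interval $J_j$, so $\mathbf T_j=(\tau_j,\phi_j\circ\tau_j)$ with $\phi_j$ continuous. By (3), $F_j=(W_j,V_j)$ follows $\phi_j$, and $g_j=\tau_j^{-1}\circ W_j$ almost everywhere.

Under (a), $\phi_j$ is affine on no open interval. By Lemma 2, $W_j$ depends on at most one coordinate.

Under (b), both sides of (3) are continuous, so (3) holds everywhere and $P_j$ is differentiable. A differentiable piecewise affine map is affine on every segment, and hence on the box. So $F_j$ is a sum of univariate functions on all of $\hat\Omega$. If $W_j$ depended on two coordinates, Lemma 1 would make $\phi_j$ affine on the interior of $W_j(\hat\Omega)$. This interior is $J_j$, because $g_*\hat\nu_0=\nu_0$ has full support. That contradicts (b).

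**Step 3: The permutation.** We now have $W_j(v)=w_j(v_{\pi(j)})$ for continuous functions $w_j$ and some map $\pi$ of $\{1,\dots,d\}$ into itself. Put $h_j=\tau_j^{-1}\circ w_j$ on the open set $D_j=w_j^{-1}(J_j)$, which has full measure. Then (1) holds on a set of full measure on which $g$ is injective.

By Fubini's theorem, for each $s$ some line in direction $s$ meets this set in almost all of its length within $\hat\Omega$. The right side of (1) cannot be constant on that line, so $s$ is in the range of $\pi$. Hence $\pi$ is a permutation. Along the line in direction $\pi(j)$ only the $j$th component varies, so $h_j$ is injective outside a null set. Since $U=g(\hat U)$ almost surely and $\hat U$ has a density, also $U_j=h_j(\hat U_{\pi(j)})$ almost surely. This proves the main assertion.

Finally, suppose the decoders are continuous. The identity $f\big((h_j(v_{\pi(j)}))_j\big)=\hat f(v)$ then holds whenever every $v_{\pi(j)}$ lies in $D_j$, so $w_j$ is injective on $D_j$. If $w_j(c)$ were an endpoint of $J_j$, the intermediate value theorem and the density of $D_j$ would give a value in $J_j$ taken on both sides of $c$. Hence $D_j=\hat I_{\pi(j)}$, and (1) holds everywhere. The continuous injection $h_j$ has as its image an open interval carrying the law of $U_j$, which must be $I_j$. ∎

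## Appendix B: Proof of Theorem 2

Relabel the fitted coordinates by $\pi$. By Theorem 1, $\hat U_R$ and $U_R$ determine each other almost surely, so they give the same likelihood. Moreover, $p(Y\mid U_{R^*},T,Z)=p(Y\mid U,U_{\mathcal N},T,Z)$. The expected log-likelihood of $R^*$ minus that of $R$ is therefore the conditional mutual information

$$
I\big(Y;(U,U_{\mathcal N})\mid U_R,T,Z\big)\ge0 .
$$

It vanishes only if $O\supseteq O^*$ and $N\supseteq N^*$. With the true group sizes, this means $R=R^*$. The three groups are then $O\setminus N$, $O\cap N$ and $N\setminus O$. ∎

## Appendix C: Proof of Theorem 3

The two conditional independences, overlap and consistency give

$$
\mathbb E[Y(t,z)\mid U_{R^*},X,X_{\mathcal N}]=\mathbb E[Y(t,z)\mid U_{R^*}]=\mathbb E[Y\mid U_{R^*},T=t,Z=z].
$$

By Theorems 1 and 2, $U_{R^*}$ may be replaced by $\hat U_*$. The tower property gives (2) and the formula for $\psi$.

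With independent noises, the characteristic function of $(X,X_{\mathcal N},T,Z,Y)$ is that of $(f(U),f(U_{\mathcal N}),T,Z,Y)$ times a product of copies of $\varphi_\epsilon$. As in Step 1, this determines the law of the latter vector. Applying $\hat f^{-1}$ to each unit gives the law of $(\hat U,\hat U_{\mathcal N},T,Z,Y)$. The relations $X=\hat f(\hat U)+\epsilon$ then give its joint law with the proxies, which determines both expectations in (2). ∎

## References

[1] W. Chen, R. Cai, J. Qiao, Y. Yan, and J. M. Hernández-Lobato, "Causal effect estimation under networked interference without networked unconfoundedness assumption," arXiv:2502.19741.

[2] L. Forastiere, E. M. Airoldi, and F. Mealli, "Identification and estimation of treatment and interference effects in observational studies on networks," *J. Amer. Statist. Assoc.*, vol. 116, 2021.

[3] A. Hyvärinen, H. Sasaki, and R. E. Turner, "Nonlinear ICA using auxiliary variables and generalized contrastive learning," *AISTATS*, 2019.

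[4] I. Khemakhem, D. P. Kingma, R. P. Monti, and A. Hyvärinen, "Variational autoencoders and nonlinear ICA: A unifying framework," *AISTATS*, 2020.

[5] C. Lu, Y. Wu, J. M. Hernández-Lobato, and B. Schölkopf, "Invariant causal representation learning for out-of-distribution generalization," *ICLR*, 2022. Preprint version: "Nonlinear invariant risk minimization: A causal approach," arXiv:2102.12353.

[6] Y. Zhu et al., "Causal effect estimation with mixed latent confounders and post-treatment variables," *ICLR*, 2025.

[7] P. Sorrenson, C. Rother, and U. Köthe, "Disentanglement by nonlinear ICA with general incompressible-flow networks (GIN)," *ICLR*, 2020.

[8] Q. Xi and B. Bloem-Reddy, "Indeterminacy in generative models: Characterization and strong identifiability," *AISTATS*, 2023.

[9] S. Yi, Y. Lu, C. Squires, and P. Ravikumar, "Concept modulation models: A unified framework for identifiability and extrapolation," arXiv:2606.18509, 2026.

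[10] J. Aczél, *Lectures on Functional Equations and Their Applications*. Academic Press, 1966.

[11] A. S. Kechris, *Classical Descriptive Set Theory*. Springer, 1995.
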